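# THE EQUILIBRIUM POLYTOPE OF A CONTROLLED MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper concerns the geometry of the Markov programming problem of Dantzig and Wolfe. It is addressed to readers who work with Markov decision processes, with chains whose transition probabilities are uncertain, or with convex polytopes.

## SUMMARY

Let the rows of a stochastic matrix range independently over polytopes $S_1,\dots,S_n$. The resulting equilibrium distributions fill a polytope $E$. If all the matrices are irreducible, $E$ has the face lattice of the Minkowski sum $S_1+\dots+S_n$. A degenerate form of this theorem holds without irreducibility, and gives the exact maximum number of extreme equilibria for $n$ states with at most $K$ alternatives each. In a Gaussian model with many states, almost every pure policy is extreme if $K\le 3$, and almost none is if $K\ge4$. Finally, for any polytope of positive distributions, all systems having it as their equilibrium polytope are classified by a closing condition on its two-dimensional faces.

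## CONTENTS

1. Introduction
2. The Problem
3. Formulation as a Minkowski Sum
4. The Extreme Equilibria—Sharp Bounds and a Threshold
5. The Inverse Problem—Marked Polytopes
6. The Polygon Lemma and Proof of Existence

References

## 1. INTRODUCTION

Dantzig and Wolfe [4] optimize over the equilibria of a Markov chain whose rows are chosen separately from finite sets or from polyhedra. Their algorithm announces a vector of prices, and each state replies with its best row. The joint reply is a vertex of the Minkowski sum of the sets of rows. What the algorithm seeks, however, is an equilibrium, and this depends on the rows nonlinearly. We ask how the shape of the set of equilibria is related to the shapes of the sets of rows, and how much it reveals about them.

An inventory with $n$ levels illustrates the question. Suppose that each transition probability can be set anywhere in a given interval, and that the cost of a period depends only on the level of stock. There may be exponentially many extreme rows for each level, and $2^{\Omega(n^2)}$ extreme matrices. One wants the shortest list of equilibria that contains an optimal one for every cost function. This is the list of vertices of the equilibrium polytope $E$. It will turn out to have at most $n!$ entries, and this bound is exact.

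That $E$ is a polytope follows from the linear programs of Manne [8] and of [4]; see also Blanc and den Hertog [3]. It is a projection of the polytope of joint frequencies of states and actions. Under a positivity assumption, the latter is combinatorially a product of simplices (Müller and Montúfar [11]), but this does not tell which faces survive the projection. Eysenbach, Salakhutdinov, and Levine [5] study $E$ for discounted processes. They quote $K^n$ as the limit on its number of vertices, for $K$ actions per state, and pose the problem of finding those vertices. Ng and Russell [13] describe the rewards that make a given policy optimal. Turner et al. [15] show that optimal policies can be transferred between discount rates by changing the reward. The exchange of costs for prices that underlies those two papers is also used here, in Lemma 1. The face lattice of $E$, and the systems that share a given $E$, do not seem to have been described before.

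Section 3 identifies the face lattice for irreducible systems and bounds the numbers of faces for all others. Section 4 draws the numerical consequences. Sections 5 and 6 solve the inverse problem for polytopes of positive distributions. The answer is a projective counterpart of the classical description of the Minkowski summands of a polytope by edge weights that close around each 2-face (see McMullen [9]).

## 2. THE PROBLEM

Distributions on the states $1,\dots,n$ are row vectors, and $e_i$ is the $i$-th unit row. Costs and prices are columns, and $\mathbf 1$ is the column of ones. Inequalities between vectors are componentwise.

A *system* $S=(S_1,\dots,S_n)$ consists of $n$ nonempty polytopes of distributions. A finite set of alternatives is replaced by its convex hull, as it is in the linear program of [4]. A *selection* is a matrix $P$ whose $i$-th row lies in $S_i$. Put $T_i=S_i-e_i$. The *equilibrium polytope* is

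$$E=E(S)=\{x \text{ a distribution}: xP=x\text{ for some selection }P\}=\Big\{x\text{ a distribution}: 0\in\sum_i x_iT_i\Big\}.\tag{2.1}$$

If $Q_i^k$ are the vertices of $T_i$, then $E$ is the image under $x_i=\sum_k y_{ik}$ of the set

$$y_{ik}\ge0,\qquad \sum_{i,k}y_{ik}=1,\qquad \sum_{i,k}y_{ik}Q_i^k=0.\tag{2.2}$$

The system is *communicating* if some selection is irreducible, and *irreducible* if all are. It is irreducible exactly when every point of $E$ is positive.

Let $M=S_1+\dots+S_n$. For a column $h$, let $S_i^h$, $T_i^h$ and $M^h$ be the faces on which $h$ is maximized. Then $M^h=\sum_i S_i^h$, and

$$M^h\subseteq M^{h'}\quad\text{if and only if}\quad S_i^h\subseteq S_i^{h'}\text{ for all }i.\tag{2.3}$$

Define the column $\varphi(h)$ by $\varphi_i(h)=\max\{Qh:Q\in T_i\}$. It is unchanged when a multiple of $\mathbf 1$ is added to $h$, and it is linear on each normal cone of $M$. By separation, a distribution $x$ satisfies

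$$x\in E\quad\text{if and only if}\quad x\varphi(h)\ge0\text{ for all }h.\tag{2.4}$$

If $\sum_i x_iQ_i=0$ with $Q_i\in T_i$, then

$$x\varphi(h)=\sum_i x_i\big(\varphi_i(h)-Q_ih\big).\tag{2.5}$$

Rows with $x_i=0$ may be changed at will, so (2.5) gives

$$E^h:=\{x\in E:x\varphi(h)=0\}=E(S_1^h,\dots,S_n^h).$$

Every stochastic matrix has an equilibrium. Hence $E^h$ is a nonempty face of $E$, namely the face on which the cost $\varphi(h)$ is least. By (2.3), the rule

$$M^h\longmapsto E^h\tag{2.6}$$

is a well-defined map of nonempty faces that preserves inclusion.

## 3. FORMULATION AS A MINKOWSKI SUM

The following lemma is the solvability of the average-cost optimality equation, due to Bather [2]. We include a short proof.

**Lemma 1.** *If $S$ is communicating, then for every column $r$ there is an $h$ with $\varphi(h)=r-g\mathbf 1$, where $g=\min_{x\in E}xr$.*

*Proof.* Linear programming duality, applied to (2.2), gives an $h$ with

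$$\varphi(h)\le r-g\mathbf 1.\tag{3.1}$$

Choose an optimal $x$ and a state $s$ with $x_s>0$. Every solution of (3.1) satisfies $0\le x\varphi(h)\le xr-g=0$, and so gives equality in row $s$.

Consider the solutions with $h_s=0$. Let $P$ be an irreducible selection, and let a prime denote deletion of the index $s$. Then $(I-P')h'\ge-(r-g\mathbf 1)'$ and $(I-P')^{-1}\ge0$, so these solutions are bounded below. Take one that minimizes $\sum_i h_i$. If (3.1) were strict in a row $i\ne s$, then $h_i$ could be lowered slightly, since this increases no $\varphi_j$ with $j\neq i$. Thus equality holds in every row. ∎

Call a set of states a *class* if it is a recurrent class of some selection. If two classes meet, their union is a class: use the average of the two rows at each common state. The maximal classes are therefore disjoint, as in [2]. For a maximal class $C$, let $S_C$ be the system on $C$ obtained by keeping, for $i\in C$, the face of $S_i$ consisting of the rows supported in $C$.

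**Theorem 1.**

*(a) If $S$ is irreducible, then (2.6) is an isomorphism between the face lattices of $M$ and $E$.*

*(b) If $S$ is communicating, then for each $k\ge0$ every $k$-face of $E$ is the image under (2.6) of a $k$-face of $M$. In particular, $E$ has no more $k$-faces than $M$.*

*(c) For arbitrary $S$, the systems $S_C$ are communicating, and $E$ is the join of the polytopes $E(S_C)$.*

*Proof.* (a) Every nonempty face of $E$ minimizes some cost, so (2.6) is onto by Lemma 1. Suppose that $E^h\subseteq E^{h'}$. Choose arbitrary $Q_i\in T_i^h$, and let $x$ be the equilibrium of this selection. Then $x$ is positive and lies in $E^{h'}$. By (2.5), $Q_i\in T_i^{h'}$ for every $i$. Hence $M^h\subseteq M^{h'}$.

(b) Work in $V=\mathbb R^n/\mathbb R\mathbf 1$. By Lemma 1, $\varphi$ induces a map $\psi$ of $V$ onto itself. Let $G$ be a $k$-face of $E$. The costs minimized throughout $G$ form a cone $N_G\subseteq V$ of dimension $n-1-k$.

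The images under $\psi$ of the normal cones of $M$ are finite in number. Choose $r$ in the relative interior of $N_G$, outside all those images that have dimension less than $n-1-k$. Among the $h$ with $\psi(h)=r$, choose one for which $F=M^h$ has greatest dimension. Then $E^h=G$. Let $N\subseteq V$ be the normal cone of $F$. The cone $\psi(N)$ lies in $N_G$ and contains $r$, so its dimension is $n-1-k$.

It remains to show that the linear extension of $\psi|_N$ to the span of $N$ is one-to-one, for then $\dim F=k$. Suppose that it annihilates $v\ne0$. If the line $h+tv$ leaves $N$, it meets the relative boundary of $N$ at a point $h'$. Then $\psi(h')=r$ and $M^{h'}$ properly contains $F$, contrary to the choice of $h$.

Otherwise $\pm v\in N$, so $v$ is constant on $M$ and hence on each $S_i$. For an irreducible selection $P$ we then have $(P-I)v=\varphi(v)=c\mathbf 1$. Multiplication by the equilibrium of $P$ gives $c=0$. Thus $v$ is a multiple of $\mathbf 1$, again a contradiction.

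(c) Each $S_C$ is communicating by the definition of a class. Every equilibrium of a selection is a mixture of equilibria of its recurrent classes, so $E$ is the convex hull of the $E(S_C)$. These polytopes use disjoint sets of coordinates, and their convex hull is therefore their join. ∎

In [4] the fee $c$ for using a row is an $(n+1)$-st coordinate of the polyhedron of alternatives. Part (a) extends to that setting. The polytope of pairs $(x,\sum_i x_ic_i)$ has the face lattice of the sum of these polytopes in $\mathbb R^{n+1}$. To see this, put $\varphi_i(h,u)=\max(Qh+uc)$, replace $x\varphi(h)$ by $x\varphi(h,u)-u\sum_i x_ic_i$, and repeat the proofs of Lemma 1 and (a), holding $u$ fixed in the lemma.

## 4. THE EXTREME EQUILIBRIA—SHARP BOUNDS AND A THRESHOLD

The first three corollaries need no assumption of irreducibility or communication.

**Corollary 1.** *Let $n,K\ge2$, and let each $S_i$ have at most $K$ vertices. Then $E$ has at most*

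$$v(n)=K^n-(K-1)^n-n(K-1)^{n-1}+n-1$$

*vertices. Some irreducible system attains this number.*

*Proof.* Montúfar, Ren, and Zhang [10, Proposition 2.7 and Theorem 3.6] prove that the greatest number of vertices of a sum of $m$ polytopes in $\mathbb R^d$, each the convex hull of $K$ points, is

$$\binom{m-1}{d-1}+\sum_{j=0}^{d-1}\binom mj(K-1)^j.$$

For $m=n$ and $d=n-1$ this is $v(n)$. Theorem 1(b) gives the bound for communicating systems. An extremal family can be shrunk by a common factor and translated into the interior of the simplex, and then Theorem 1(a) gives equality.

For the general case put $v(1)=1$. We have $v(2)=2$, and for $n\ge 2$ Pascal's rule gives

$$v(n+1)-n=K\big(v(n)-n+1\big)+n(K-1)^{n-1}.$$

Hence $v(n+1)\ge2v(n)$ for all $n\geq1$, and so $v(a)+v(b)\le v(a+b)$. Now apply Theorem 1(c). ∎

For fixed $n$, the maximum thus grows as $\binom n2K^{n-2}$ rather than as $K^n$.

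**Corollary 2.** *If each $S_i$ is defined by upper and lower bounds on the individual probabilities, then $E$ has at most $n!$ vertices. This bound is attained.*

*Proof.* When $h$ has distinct components, it is maximized on $S_i$ by filling the probabilities greedily in the order of those components. So $M$ has at most $n!$ vertices. The systems $S_C$ are of the same kind, and $a!+b!\le(a+b)!$ for $a,b\ge1$. Parts (b) and (c) of Theorem 1 give the bound.

For equality, take $0<\varepsilon<1/n$ and confine every entry of row $i$ to the interval $[a_i,a_i+\varepsilon]$, where $a_i=(1-i\varepsilon)/n$. Then $S_i$ is a translate of $\varepsilon\{z\in[0,1]^n:\sum_j z_j=i\}$. The system is irreducible and $M$ is a permutohedron. ∎

**Corollary 3.** *If $S_i$ has $K_i$ vertices, the graph of $E$ has diameter at most $\max\{2,\sum_i(K_i-1)\}$.*

*Proof.* A join of two or more polytopes has diameter at most 2, so we may suppose that $S$ is communicating. Two given vertices of $E$ are images of vertices $M^h$ and $M^{h'}$. A generic segment from $h$ to $h'$ traces an edge path of $M$. Each step changes the maximizing vertex of some $S_i$, and by convexity of normal cones an abandoned vertex never returns. The path therefore has at most $\sum_i(K_i-1)$ edges.

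The image of an edge of $M$ is the equilibrium polytope of a system whose sum is a segment. By Theorem 1(b) and (c), it is a join of points and segments, and hence a simplex. Choose a vertex of $E$ in the image of each vertex of the path. Consecutive choices lie in a common simplex face, so they are equal or adjacent. ∎

Discounting is a special case. For a discount factor $0<\beta<1$ and an initial distribution $\mu$, the normalized occupation distributions solve $x=\beta xP+(1-\beta)\mu$. They are the equilibria of the system $\beta S_i+(1-\beta)\mu$, so Corollary 1 applies to them. If $\mu$ is positive, this system is irreducible, and its sum is a translate of $\beta M$. This proves the following.

**Corollary 4.** *For every system, every $0<\beta<1$, and every positive $\mu$, the polytope of discounted occupation distributions has the face lattice of $M$.*

In particular, that lattice is unchanged when the sets $S_i$ are permuted among the states. Fukuda's algorithm [6] lists the vertices of a Minkowski sum of explicitly given rational polytopes in time polynomial in the input and output. It therefore solves the vertex-finding problem of [5] when the transition probabilities are known and $\mu$ is positive.

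We turn to typical systems. Let $G_i^k$, for $i\le n$ and $k\le K$, be independent standard Gaussian vectors in the hyperplane of rows with sum zero. Let $S_i$ be the convex hull of the $K$ rows $(1/n,\dots,1/n)+\varepsilon G_i^k$, where $\varepsilon>0$ is small enough to make all entries positive. A *pure policy* chooses one of these rows at each state. Its equilibrium is a vertex of $E$ exactly when it is the only optimal equilibrium for some cost depending on the state alone.

**Theorem 2.** *In this model, fix $K\ge2$ and let $n\to\infty$. The fraction of pure policies whose equilibrium is a vertex of $E$ tends in probability to $1$ if $K\le3$, and to $0$ if $K\ge4$.*

*Proof.* By symmetry, the expected fraction is the probability $p$ that the policy $k=1$ gives a vertex. It suffices to find the limit of $p$. By Theorem 1(a) and (2.5), this policy gives a vertex exactly when some $h$ satisfies

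$$G_i^1h>G_i^kh\qquad\text{for all }i\text{ and all }k\ne1.$$

So $p$ is nonincreasing in $K$, and we need only treat $K=2,3,4$.

Let $W$ be the hyperplane of sum zero in $\mathbb R^K$, and let $C=\{z\in W:z_1\ge z_k\text{ for all }k\}$. Project each block $(G_i^kh)_k$ orthogonally onto $W$. As $h$ varies, the result runs through a uniformly distributed subspace $L$ of dimension $n-1$ in $W^n$, a space of dimension $D=n(K-1)$. Thus $p$ is the probability that $L$ meets the interior of $C^n$. Almost surely $L$ is in general position with respect to the spans of the faces of $C^n$, so $p=\Pr(L\cap C^n\ne\{0\})$.

The statistical dimension of a polyhedral cone is $\delta=\sum_j j\nu_j$, where the $\nu_j$ are its conic intrinsic volumes. It is additive over products. Amelunxen, Lotz, McCoy, and Tropp [1, Theorem I] prove the following for $0<\eta<1$ and $a=\sqrt{8\log(4/\eta)}$. The probability that $L$ meets a closed convex cone nontrivially is at most $\eta$ if $\delta+\dim L\le D-a\sqrt D$, and is at least $1-\eta$ if $\delta+\dim L\ge D+a\sqrt D$. Hence $p\to1$ if $\delta(C)>K-2$, and $p\to0$ if $\delta(C)<K-2$.

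For $K=2$, the cone $C$ is a ray and $\delta=1/2>0$. For $K=3$, it is a sector of angle $2\pi/3$ and $\delta=7/6>1$. For $K=4$, it has three extreme rays at mutual angle $\theta=\arccos(-1/3)<2\pi/3$. Here $\nu_3=\nu_1=1/4$ and $\nu_2=3\theta/(4\pi)$, so $\delta=1+3\theta/(2\pi)<2$. ∎

## 5. THE INVERSE PROBLEM—MARKED POLYTOPES

From now on $n\geq 2$, and $X$ is a nonempty polytope, of any dimension, consisting of positive distributions. It is the equilibrium polytope of at least one system, namely $S_1=\dots=S_n=X$. We shall find all such systems. They are necessarily irreducible.

Call $S$ and $S'$ *linearly equivalent* if $T_i'=T_iG$ for all $i$, where $G$ is an invertible linear map of the space of rows with sum zero. By (2.1), linearly equivalent systems have the same equilibria.

A *marking* of $X$ assigns to each edge a column $\lambda\ge0$ whose entries sum to 1. For a vertex $x$, put $x^\perp=\{f\in\mathbb R^n:xf=0\}$. If an edge $[x,x']$ has the mark $\lambda$, define

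$$\Pi_{x'x}:x^\perp\to x'^\perp,\qquad \Pi_{x'x}f=f-\frac{x'f}{x'\lambda}\,\lambda.\tag{5.1}$$

This is projection in the direction $\lambda$, and its inverse is $\Pi_{xx'}$. The marking is *closed* if the product of the maps (5.1) around each 2-face of $X$ is the identity.

A system with $E=X$ determines a marking as follows. By Theorem 1(a), each vertex $x$ of $X$ corresponds to a vertex of $M$, and hence to one vertex of each $T_i$. Let $Q(x)$ be the matrix with these rows, so that $xQ(x)=0$. An edge $[x,x']$ corresponds to an edge of $M$, which is a sum of parallel segments and points. If $d$ is the vector along that edge, then

$$Q(x')-Q(x)=\lambda d\tag{5.2}$$

for a unique mark $\lambda$. Its entry $\lambda_i$ is the share of the edge contributed by state $i$.

**Theorem 3.** *Let $X$ be a polytope of positive distributions. The rule (5.2) gives a one-to-one correspondence between the linear equivalence classes of systems with equilibrium polytope $X$ and the closed markings of $X$.*

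*Proof, except for existence.* By irreducibility, $Q(x)$ maps $\mathbb R^n/\mathbb R\mathbf 1$ isomorphically onto $x^\perp$. By (5.2), $Q(x')h$ is a point of $x'^\perp$ that differs from $Q(x)h$ by a multiple of $\lambda$. Hence

$$Q(x')=\Pi_{x'x}Q(x),\tag{5.3}$$

and the marking is closed.

Replacing each $T_i$ by $T_iG$ replaces $Q(x)$ by $Q(x)G$ and leaves the marks unchanged. Conversely, let two systems have the same marking, and fix a vertex $x_0$. The rows of either $Q(x_0)$ or $Q'(x_0)$ span the rows with sum zero, and the only relation among them is given by $x_0$. So $Q'(x_0)=Q(x_0)G$ for an invertible $G$. By (5.3), the same $G$ serves at every vertex. Each $T_i$ is the convex hull of the $i$-th rows of the matrices $Q(x)$, so $T_i'=T_iG$.

That every closed marking comes from a system is proved in Sec. 6. ∎

The closing condition is explicit on the simplest faces. It always holds on a face whose edges all have the same mark.

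Suppose next that a quadrilateral $abcd$ has the mark $e_i^{\mathsf T}$ on $ab$ and $cd$, and the mark $e_j^{\mathsf T}$ on $bc$ and $da$, with $i\neq j$. Rescale its vertices by positive factors so that $a+c=b+d$. A vector $f\in a^\perp$ is sent to $f+se_i^{\mathsf T}$ at $b$ and to $f+te_j^{\mathsf T}$ at $d$, and $(s,t)$ takes all values. The two routes to $c$ agree exactly when

$$0=c\,(f+se_i^{\mathsf T}+te_j^{\mathsf T})=s(c_i-b_i)+t(c_j-d_j).$$

So the quadrilateral closes exactly when the lines $bc$ and $ad$ meet, projectively, on the hyperplane $x_i=0$, and the lines $ab$ and $cd$ meet on $x_j=0$. The corresponding face of $M$ is a parallelogram, whose opposite sides meet at infinity. In $E$, the faces of the probability simplex take the place of the hyperplane at infinity.

When edges of different $S_i$ are never parallel, all marks are unit vectors. An irreducible system of this kind is therefore determined, up to linear equivalence, by its equilibrium polytope together with the name of the state that switches along each edge.

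## 6. THE POLYGON LEMMA AND PROOF OF EXISTENCE

A closed marking produces candidates for the matrices $Q(x)$ at once. The difficulty is to show that their rows fit together convexly. For instance, the rows might conceivably wind several times around while $x$ goes once around a 2-face. The next lemma excludes this.

**Lemma 2.** *Let $z_1,\dots,z_{2w}$, with $w\ge2$, be positive distributions forming the successive vertices of a convex polygon. There are no columns $f_1,\dots,f_{2w}$ such that, for all $k$ modulo $2w$,*

$$z_kf_k=0,\qquad (-1)^{k+1}(f_k-f_{k+1})\ge0,\qquad f_k\ne f_{k+1}.\tag{6.1}$$

*Proof.* We first find an affine function $\ell$ on the plane of the polygon, positive at its vertices, with

$$\sum_k(-1)^k\frac{z_k}{\ell(z_k)}=0.\tag{6.2}$$

Fix an interior point $o$. The functions with $\ell(o)=1$ and all $\ell(z_k)>0$ form a bounded open polygon $D$, whose $k$-th side is given by $\ell(z_k)=0$. On $D$ put

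$$u(\ell)=\sum_k(-1)^k\log\ell(z_k).$$

At a critical point, $\sum_k(-1)^k\gamma(z_k)/\ell(z_k)=0$ for all affine $\gamma$ vanishing at $o$. This equation also holds for $\gamma=\ell$, and hence for every affine $\gamma$. So any critical point satisfies (6.2).

Suppose there is none. Near a boundary point of $D$ at most two of the $\ell(z_k)$ are small, and their gradients are linearly independent. With compactness, this gives $|\nabla u|\ge c/\operatorname{dist}(\ell,\partial D)$ throughout $D$, for some $c>0$. The trajectories of $\nabla u/|\nabla u|^2$ therefore never reach the boundary in finite time, forward or backward. They increase $u$ at unit rate, and so identify $D$ with $u^{-1}(0)\times\mathbb R$. It follows that every set $\{u>t\}$ is connected.

For large $t$, however, this set lies in a small neighborhood of the closed odd-numbered sides, and it has points near each of them. There are at least two such sides, and they are disjoint. This contradiction proves (6.2).

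The points $\tilde z_k=z_k/\ell(z_k)$ are again the successive vertices of a convex plane polygon. Fix a state $i$, and let $a_k$ be the $i$-th coordinate of $\tilde z_k$. The cyclic sequence $(a_k)$ is positive and has alternating sum zero. It rises weakly from its minimum to its maximum, and then falls weakly.

We claim that $a_k=b_{k-1}+b_k$ for a positive cyclic sequence $(b_k)$. Let $a_m$ be the minimum, and put $b_{m-1}=b_m=a_m/2$. The equations determine the other $b_k$, consistently because the alternating sum vanishes. Now $b_{k+1}-b_{k-1}=a_{k+1}-a_k$. Proceeding from $m$ to the maximum in each of the two directions shows that every $b_k\ge a_m/2$.

If (6.1) held, we would have

$$\sum_k(-1)^{k+1}a_k(f_k)_i=\sum_kb_k(-1)^{k+1}(f_k-f_{k+1})_i\ge0,$$

with strict inequality for some $i$. Summing over $i$ gives $\sum_k(-1)^{k+1}\tilde z_kf_k>0$, although each term is zero. ∎

*Completion of the proof of Theorem 3.* Let a closed marking be given. Fix a vertex $x_0$ and put $H=x_0^\perp$. For each vertex $x$, let $Q(x):H\to x^\perp$ be the product of the maps (5.1) along an edge path from $x_0$ to $x$. Every closed edge path of a polytope can be contracted through its 2-faces, so $Q(x)$ does not depend on the path. Its coordinates $Q_i(x)$ are linear forms on $H$. Define

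$$\varphi_i(h)=\max_xQ_i(x)h.$$

**(1) There is one sink on each 2-face.** Fix $h\in H$ and write $f(x)=Q(x)h$. Suppose $h$ is *generic*, meaning that $x'f(x)\ne0$ for all adjacent vertices $x,x'$. This excludes only finitely many hyperplanes.

Direct the edge from $x$ to $x'$ if $x'f(x)<0$. By (5.1), this means that $f(x')-f(x)$ is a positive multiple of the mark. So each edge receives exactly one direction, $f$ increases along it, and there are no directed cycles.

If a 2-face had $w\ge2$ sinks, they would alternate around it with $w$ sources. These $2w$ vertices and their vectors $f$ would satisfy (6.1). By Lemma 2, each 2-face has exactly one sink.

**(2) There is one sink in all.** The argument is that of Newman's lemma [12]; for simple polytopes compare [7]. We show, by induction backward along the acyclic order, that exactly one sink of $X$ can be reached from each vertex $x$.

This is clear if $x$ is a sink. Otherwise, the successors of $x$ correspond to those vertices of the vertex figure at $x$ that lie in an open half-space. Such vertices span a connected subgraph of the vertex figure. So any two successors are linked by a chain of successors in which consecutive members lie with $x$ on a 2-face. Two consecutive members both reach the sink of that face. By induction, they reach the same sink of $X$. This proves the assertion for $x$.

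Adjacent vertices now reach the same sink, so $X$ has only one, say $x^*$. Every vertex has a directed path to it, and therefore

$$Q(x^*)h=\varphi(h).\tag{6.3}$$

**(3) The equilibria are the points of $X$.** Put

$$N_x=\{f\in x^\perp:yf\ge0\text{ for all }y\in X\},\qquad C_x=Q(x)^{-1}N_x.$$

Each $C_x$ is a closed cone of full dimension in $H$. A generic $h$ lies in $C_x$ exactly when $x$ is its sink. By (6.3) and continuity, the cones $C_x$ cover $H$, and $\varphi=Q(x)$ on $C_x$. Hence

$$\varphi(H)=\bigcup_xN_x.\tag{6.4}$$

If a distribution $y$ is not in $X$, some $f$ has $yf<\min_{x\in X}xf$. Subtracting a multiple of $\mathbf 1$ makes the minimum zero, which puts $f$ in some $N_x$. Consequently a distribution $y$ satisfies

$$y\in X\quad\text{if and only if}\quad y\varphi(h)\ge0\text{ for all }h\in H.\tag{6.5}$$

**(4) The forms can be made into transition probabilities.** The change of coordinates resembles that used for hidden Minkowski matrices [14]. Let $m_j=\min_{x\in X}x_j>0$. By (6.4), there is an $h^j\in H$ with $\varphi(-h^j)=e_j^{\mathsf T}-m_j\mathbf 1$. Thus

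$$Q_i(x)h^j\ge m_j>0\qquad\text{for all vertices }x\text{ and all }i\ne j.\tag{6.6}$$

The matrix $B=(Q_i(x_0)h^j)$ has positive off-diagonal entries, and $x_0B=0$. By the Perron–Frobenius theorem, $B$ has rank $n-1$, and $Bt=0$ for some positive $t$. Replace each $h^j$ by $\varepsilon t_jh^j$, with $\varepsilon>0$. These vectors span $H$ and sum to zero. So

$$Q\longmapsto(Qh^1,\dots,Qh^n)$$

is an isomorphism from the linear forms on $H$ onto the rows with sum zero.

Let $T_i$ be the image of the convex hull of the forms $Q_i(x)$. By (6.6), the set $S_i=e_i+T_i$ consists of distributions when $\varepsilon$ is small. Comparison of (2.4) with (6.5) shows that $E(S)=X$.

Finally, for $h$ in the interior of $C_x$, the function $\varphi_i$ is linear near $h$, so its only maximizer is $Q_i(x)$. The matrix that $S$ attaches to $x$ is therefore the image of $Q(x)$. By (5.1), it satisfies (5.2) with the given marks. ∎
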